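# Stall Duration Tail in Multi-tier CDN-based Video Streaming: Two-sided Bounds without the Poisson Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Video streaming services cache content both at content distribution network (CDN) servers and at edge routers. A central measure of their quality is the stall duration tail probability (SDTP). Al-Abbasi, Aggarwal and Ra gave an upper bound on the SDTP of such a system. Their analysis treats both the edge-cache misses and the output of the origin server as Poisson processes, and it provides no lower bound.

We analyze the same model (Poisson requests, fixed eviction windows, FIFO streams with independent service times, loads below one) with neither approximation. We give an explicit upper bound that exceeds the true SDTP by at most the factor $\frac{\rho_e}{1-\rho_e}+\frac{1}{(1-\rho_d)(1-\rho_{\bar d})}$, where the $\rho$'s are the stream loads on the file's worst route. Given the loads, this factor is uniform in the threshold, the number and lengths of the files, the windows and the service distributions. For shifted-exponential service times, we also obtain a closed-form bound and the exact decay rate of the SDTP. Whenever the file has a positive window, this rate is strictly larger than the Poisson rate, so the earlier bound is loose by a factor exponential in the threshold.

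## I. Introduction

Over-the-top video is commonly delivered through two caching tiers. CDN servers hold the first segments of each video and fetch the rest from an origin server. Edge routers keep recently requested videos, and let later viewers share a download in progress. A viewer experiences this system mainly through stalls, so a provider needs to know the probability that the total stall time exceeds a threshold $\sigma$.

Al-Abbasi, Aggarwal and Ra [1] modeled this architecture and derived a Chernoff-type upper bound on the SDTP [1, Theorem 1]. They used the bound to optimize scheduling, bandwidth and cache parameters. Their derivation rests on two approximations.

First, the edge-cache misses are treated as Poisson, although two misses of one file are always more than an eviction window apart. Second, the departures from the origin are treated as Poisson [1, Lemma 2]. This cannot be exact when the service time has a positive shift, since departures are then separated by at least that shift. With these approximations and no lower bound, the relation between the formula and the actual SDTP is left open.

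Removing the approximations is difficult because each stream is fed by a superposition of many non-Poisson processes, whose state includes one timer per file. A long stall also biases the distribution of these timers. We address this by counting level crossings for a whole family of systems, in which the misses of each file are revealed with a delay. Conditioning on one more miss only lengthens one delay, so the crossing counts satisfy a closed linear inequality.

Our contributions, all for the stable steady-state model of Section III, are the following.

- We determine the SDTP at every threshold within a factor that depends only on the stream loads (Theorem 1). Service times need only have finite means. The factor is below $1.35$ for loads up to $0.1$ and at most $5$ for loads up to $1/2$. It diverges as a load approaches one.
- When service times have finite moment generating functions, we give a closed-form bound that uses neither approximation (Theorem 2).
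- For shifted-exponential service times, we find the exact decay rate (Theorem 3). For a file with a positive window, it is strictly larger than any rate obtainable from [1, Theorem 1]. The ratio of the two rates can be arbitrarily large.
- We deduce guarantees for the mean stall duration, for optimizing the bound, and for estimating the SDTP to any relative accuracy (Section V).

Section II reviews earlier work, and Section III gives the model. Section IV states the main results, and Section V draws their consequences. Section VI works out two examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

Stall duration under probabilistic scheduling was bounded for erasure-coded storage in [2], and for a CDN without an edge cache in [3]; see also the monograph [4]. These works assume Poisson input to the queues and give upper bounds. The closest work is [1]. We take from it the model, the download and playback recursions, and the observation that a hit inherits a reduced stall from an earlier request.

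The miss process of a timer-based cache was characterized in [5], [6]. With Poisson requests and a fixed timer, it is a hard-core point process known in statistical mechanics [7], [8]. Its connection with the one-dimensional hard-sphere partition function and the Lambert function appears in [8]. Lemma 1 collects such facts in the form we need, and we do not claim them as new.

Bounding a queue tail by an expected number of level crossings goes back to Beneš [9]. The method was applied to multiplexed traffic in [10], [11], and [11] also gives lower bounds for periodic sources. The upper bound in Theorem 1 is of this type. Our main contribution is the reverse inequality, with a load-only factor, for cache-miss input and streams in series.

Martingale and change-of-measure methods give sharp bounds for single queues with renewal or Markov input [12], [13]. Ciucu and Mehri [14] obtain polynomial-exponential upper bounds for tandem queues with non-Poisson input. To our knowledge, none of these works bounds the gap to the true tail uniformly in the number of multiplexed sources. Theorem 3 follows the standard large-deviations approach of [15], [16]. The estimator in Section V adapts the coverage method of Karp, Luby and Madras [17].

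## III. System Model

### A. System Description

There are $r$ files, and file $f$ has $L_f$ segments of $\tau$ seconds each. Cache server $j$ stores its first $L_{j,f}$ segments. As in [1], different edge routers use separate streams, so we fix one router.

Cached segments reach the router over streams $PS^{(e,j)}_\nu$. The other segments cross two streams in series: $PS^{(d,j)}_\beta$ from the origin to server $j$, and then $PS^{(\bar d,j)}_\beta$ to the router.

Each stream $s$ is a FIFO single-server queue. Its segment service times are positive and i.i.d., with mean $\mu_s<\infty$ and moment generating function $M_s$. They are independent across streams, and independent of the requests and their routes. The model in [1] is the shifted-exponential case
$$M_s(h)=\frac{\alpha_s e^{\eta_s h}}{\alpha_s-h},\qquad h<\alpha_s,\quad \eta_s\ge0. \tag{1}$$

Suppose that segment $g$ of file $i$ is available $D_g$ seconds after a request. With start-up delay $d_s\ge0$, the play times are $T_1=\max(d_s,D_1)$ and $T_g=\max(T_{g-1}+\tau,D_g)$. The stall duration is
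$$T_{L_i}-d_s-(L_i-1)\tau=\Big(\max_g\,[D_g-(g-1)\tau]-d_s\Big)^+. \tag{2}$$

### B. Edge-cache Model

Requests for the files form independent Poisson processes with rates $\lambda_f>0$. A request is a *miss* if the same file was not requested in the preceding $\omega_f\ge0$ seconds. Misses of file $f$ therefore have rate
$$m_f=\lambda_f e^{-\lambda_f\omega_f}.$$

Each miss starts a download. Any other request is a *hit*, and shares the download started by the latest miss of its file. It receives the segments already at the router at once, and the others as they arrive. As in the analysis of [1], the edge capacity enters only through the choice of the windows $\omega_f$.

### C. Queueing Model and Two-stage Probabilistic Scheduling

Each miss of file $f$ independently chooses a route $c=(j,\nu,\beta)$ with probability $w_{f,c}=\pi_{f,j}\,p_{f,j,\nu}\,q_{f,j,\beta}$. Its cached segments join $PS^{(e,j)}_\nu$, and its other segments join $PS^{(d,j)}_\beta$ at the same instant.

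Let $b_{f,s}$ be the random number of segments that a miss of file $f$ sends through stream $s$. We assume throughout that
$$\rho_s=\mu_s\sum_f m_f\,\mathbb E b_{f,s}<1\quad\text{for every stream } s.$$
The system is in steady state, obtained by starting it empty in the distant past. We write $\Gamma^{(i)}_{tot}$ for the stall duration of a typical request for file $i$.

### D. Distribution of the Miss Traffic

Tag a miss of file $i$ with route $c$, and call the three streams of this route $e$, $d$ and $\bar d$. The *age* of an earlier miss is the time by which it precedes the tagged one.

Let $\Xi_f$ be the set of ages of earlier misses of file $f$. Each $t\in\Xi_f$ carries an independent mark $\mathbf b(t)$ distributed as $\mathbf b_f=(b_{f,e},b_{f,d})$. Let $\mathbf N_f(t)$ be the sum of the marks with age at most $t$, and put
$$\mathbf N(t)=(N^e(t),N^d(t))=\sum_f\mathbf N_f(t),\qquad N^{\bar d}=N^d.$$
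Set $a_i=\omega_i$, and $a_f=0$ for $f\ne i$. Write $\mathbf z^{\mathbf n}=z_1^{n_1}z_2^{n_2}$, and define
$$Q_\omega(t,y)=1+\sum_{k\ge1}\frac{y^k}{k!}\big[(t-(k-1)\omega)^+\big]^k.$$
This sum is finite when $\omega>0$.

**Lemma 1.** *The marked processes $\Xi_f$ are independent. For every measurable $\varphi\ge0$,*
$$\mathbb E\sum_{t\in\Xi_f}\varphi\big(t,\mathbf b(t),\Xi_f\setminus\{t\}\big)=m_f\int_{a_f}^\infty\mathbb E\,\varphi\big(t,\mathbf b_f,\Xi_f\setminus[t-\omega_f,t+\omega_f]\big)\,dt, \tag{3}$$
*where $\mathbf b_f$ is independent of $\Xi_f$. Moreover,*
$$\mathbb E\,\mathbf z^{\mathbf N(t)}=\prod_{f=1}^r Q_{\omega_f}\big(t-a_f,\ m_f(\mathbb E\mathbf z^{\mathbf b_f}-1)\big). \tag{4}$$

*Proof.* See Appendix A. ∎

We write $P_{\mathbf n}(t)=\Pr(\mathbf N(t)=\mathbf n)$ for the coefficient of $\mathbf z^{\mathbf n}$ in (4).

## IV. Stall Duration Tail Probability

We first express the stall of the tagged miss, then account for hits, and finally state the bounds.

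Put $L=L_i$ and $K=L_{j,i}$. Let $X^s_g$ be the service time of the tagged segment $g$ at stream $s$. Number the earlier segments of stream $s$ from the most recent backwards, and call their service times $Y^s_1,Y^s_2,\dots$. Define
$$\begin{aligned}
H^e_0&=\max_{1\le g\le K}\Big[\sum_{v=1}^gX^e_v-(g-1)\tau\Big],\\
H^{\bar d}_0&=\max_{K<g\le L}\Big[\sum_{v=K+1}^gX^{\bar d}_v-(g-1)\tau\Big],\\
H^d_0&=\max_{K<k\le g\le L}\Big[\sum_{v=K+1}^kX^d_v+\sum_{v=k}^gX^{\bar d}_v-(g-1)\tau\Big].
\end{aligned}$$
For $n\ge1$, define
$$H^e_n=H^e_{n-1}+Y^e_n,\qquad H^{\bar d}_n=H^{\bar d}_{n-1}+Y^{\bar d}_n,\qquad H^d_n=\max(H^d_{n-1},H^{\bar d}_n)+Y^d_n. \tag{5}$$
These sequences are nondecreasing and independent of the misses, and $H^d_n\ge H^{\bar d}_n$ for all $n\ge0$.

A stream that carries no tagged segment is called *unused*. Its sequence equals $-\infty$, and its terms are omitted below.

For $\mathbf n=(n_e,n_d)$, let $H_{\mathbf n}=\max(H^e_{n_e},H^d_{n_d})$, with distribution function
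$$F_{\mathbf n}(y)=\Pr(H^e_{n_e}\le y)\Pr(H^d_{n_d}\le y).$$
This function is determined by the finite recursion (5). It does not involve the request rates, the windows or the scheduling probabilities.

**Lemma 2.** *The stall duration of the tagged miss is $(Z-d_s)^+$, where*
$$Z=\sup_{t\ge0}Z(t),\qquad Z(t)=H_{\mathbf N(t)}-t.$$
*Almost surely, $Z(t)\to-\infty$.*

**Lemma 3.** *Consider a typical request for file $i$, and tag the miss that serves it. Let $A_i\ge0$ be the time since that miss. Then $\Gamma^{(i)}_{tot}=(Z-d_s-A_i)^+$, and $A_i$ is independent of the pair $(c,Z)$. For $a\ge0$ and $h>0$,*
$$\Pr(A_i>a)=Q_{\omega_i}(a,-m_i)-e^{-\lambda_i\omega_i}Q_{\omega_i}(a-\omega_i,-m_i), \tag{6}$$
$$\tilde a_i(h):=\mathbb Ee^{-hA_i}=\frac{(\lambda_i+h)e^{-\lambda_i\omega_i}}{h+\lambda_ie^{-(\lambda_i+h)\omega_i}}. \tag{7}$$

*Proof.* Both lemmas are proved in Appendix B. ∎

Using (4), (5) and (6), define
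$$B_{i,c}(x)=\sum_{\mathbf n}\int_{(x,\infty)}P_{\mathbf n}(y-x)\,dF_{\mathbf n}(y),\qquad 
\mathcal B_i(\sigma)=\sum_cw_{i,c}\,\mathbb E\,B_{i,c}(\sigma+d_s+A_i). \tag{8}$$
Also let
$$\gamma_i=\max_{c:\,w_{i,c}>0}\left[\frac{\rho_e}{1-\rho_e}+\frac1{(1-\rho_d)(1-\rho_{\bar d})}\right],$$
where the load of an unused stream is replaced by zero.

**Theorem 1.** *In the model of Section III, for every file $i$ and every $\sigma\ge0$,*
$$\frac{\mathcal B_i(\sigma)}{\gamma_i}\ \le\ \Pr\big(\Gamma^{(i)}_{tot}>\sigma\big)\ \le\ \mathcal B_i(\sigma).$$
*The lower bound is an equality if all windows are zero and file $i$ has a single route, on which it is fully cached.*

*Proof.* See Appendix C. ∎

Expression (8) is a series of integrals. The next result gives up the constant-factor guarantee in exchange for an elementary formula, of the kind optimized in [1].

For $y\ge0$, let $\psi_\omega(y)$ be the nonnegative solution of $\psi e^{\omega\psi}=y$. Thus $\psi_0(y)=y$. For $\omega>0$, we have $\psi_\omega(y)=W(\omega y)/\omega$, where $W$ is the Lambert function.

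Fix $h>0$. For each route, put $z_e=M_e(h)$ and $z_d=\max(M_d(h),M_{\bar d}(h))$. For $s\in\{e,d\}$, let $y_{f,s}=m_f(\mathbb Ez_s^{b_{f,s}}-1)$, and choose auxiliary variables $\xi_{f,s}\in[0,\ \omega_f\psi_{\omega_f}(y_{f,s})]$. Define
$$\Delta_s=h-\sum_fy_{f,s}e^{-\xi_{f,s}},\qquad \chi_s=\exp\sum_f\big(\xi_{f,s}+e^{-\xi_{f,s}}-1\big),\qquad V=\sum_fm_f\,\mathbb E\big[b_{f,d}\,z_d^{b_{f,d}}\big],$$
$$C_e=\sum_{g=1}^Kz_e^g\,e^{-h(g-1)\tau},\qquad C_d=\sum_{g=K+1}^L(g-K)\,z_d^{\,g-K+1}e^{-h(g-1)\tau}.$$

**Theorem 2.** *Suppose that $z_s<\infty$ and $\Delta_s>0$ for each used $s\in\{e,d\}$ on every route of file $i$. Then, for every $\sigma\ge0$,*
$$\Pr\big(\Gamma^{(i)}_{tot}>\sigma\big)\le\tilde a_i(h)\,e^{-h(\sigma+d_s)}\sum_cw_{i,c}\left[\frac{h\chi_eC_e}{\Delta_e}+\frac{h\chi_dC_d}{\Delta_d}\Big(1+\frac{z_dV}{\Delta_d}\Big)\right]. \tag{9}$$

*Proof.* See Appendix D. ∎

With all $\xi_{f,s}=0$, the conditions $\Delta_s>0$ are the Pollaczek–Khinchine conditions that [1] imposes on $h$ at these streams. Positive values of $\xi_{f,s}$ admit larger $h$. The next theorem shows that the enlarged range reaches the true decay rate. For any stream $s$, let
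$$\Psi_s(h)=\sum_f\psi_{\omega_f}\Big(m_f\big(\mathbb E\,M_s(h)^{b_{f,s}}-1\big)\Big).$$

**Theorem 3.** *Assume shifted-exponential service times (1). For each stream $s$ that file $i$ uses with positive probability, the equation $\Psi_s(h)=h$ has a unique root $\theta_s\in(0,\alpha_s)$. Let $\theta^*_i$ be the smallest of these roots. Then*
$$\lim_{\sigma\to\infty}-\frac1\sigma\log\Pr\big(\Gamma^{(i)}_{tot}>\sigma\big)=\theta^*_i,$$
*and (9) holds, with suitable $\xi_{f,s}$, for every $h\in(0,\theta^*_i)$.*

*Let $\theta^{P}_i$ be defined in the same way, with each $\psi_{\omega_f}(y)$ replaced by $y$. If $\omega_i>0$, then $\theta^*_i>\theta^P_i$.*

*Proof.* See Appendix E. ∎

The bound in [1, Theorem 1] is a Chernoff bound with parameter $h<\theta^P_i$, so it is at least $e^{-\theta^P_i\sigma}$. If $\omega_i>0$, it therefore exceeds both the true SDTP and $\mathcal B_i(\sigma)$ by a factor of at least
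$$e^{(\theta^*_i-\theta^P_i)\sigma-o(\sigma)}.$$

A sharper analysis of the Poisson approximation would not close this gap. Indeed, Theorem 3 with zero windows and request rates $m_f$ shows that the approximating system has decay rate exactly $\theta^P_i$.

## V. Consequences for Optimization and Estimation

Integrating Theorem 1 over $\sigma$ gives the following.

**Corollary 1.** *The mean stall duration satisfies*
$$\frac1{\gamma_i}\int_0^\infty\mathcal B_i(\sigma)\,d\sigma\le\mathbb E\,\Gamma^{(i)}_{tot}\le\int_0^\infty\mathcal B_i(\sigma)\,d\sigma.$$

The lower bound also controls the loss incurred by optimizing $\mathcal B_i$ in place of the SDTP.

**Corollary 2.** *Consider any set of designs (scheduling, bandwidth, placement and windows) in which all loads are at most $\rho<1$. Fix nonnegative file weights. A design that minimizes the weighted sum of the $\mathcal B_i(\sigma)$ has weighted SDTP at most $\gamma=\frac{\rho}{1-\rho}+\frac1{(1-\rho)^2}$ times that of any design in the set.*

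*Proof.* The weighted SDTP of the minimizer is at most its weighted bound. This is at most the weighted bound of any other design, which is at most $\gamma$ times that design's weighted SDTP. ∎

We do not address how to find the minimizer.

The remaining factor $\gamma_i$ can be removed by sampling. Suppose that $\mathcal B_i(\sigma)>0$. One *trial* consists of three steps.

1. Draw $(c,A_i,\mathbf n,y)$ in proportion to its contribution to (8), and put $x=\sigma+d_s+A_i$.
2. Draw the misses with age at most $y-x$, conditioned on $\mathbf N(y-x)=\mathbf n$. Independently draw the service times, conditioned on $H_{\mathbf n}=y$.
3. Report success if $Z(u-)\ne x$ for all $0<u<y-x$.

**Corollary 3.** *Let $\epsilon,\zeta\in(0,1)$, and run at least $3\gamma_i\epsilon^{-2}\ln(2/\zeta)$ independent trials. With probability at least $1-\zeta$, the success frequency multiplied by $\mathcal B_i(\sigma)$ is within a factor $1\pm\epsilon$ of the SDTP.*

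*Proof.* By (10) in Appendix C, Steps 1 and 2 sample a path together with one of its downcrossings of $x$. The sampling law is the expected counting measure of downcrossings, divided by its mass $\mathcal B_i(\sigma)$. A trial succeeds when the sampled downcrossing is the first one.

A path has a first downcrossing exactly when $Z>x$. The success probability is therefore $\Pr(\Gamma^{(i)}_{tot}>\sigma)/\mathcal B_i(\sigma)$, which is at least $1/\gamma_i$. The multiplicative Chernoff bound completes the proof. ∎

The number of trials does not depend on how rare the event is. We make no claim about the cost of one trial.

## VI. Evaluation

We compare the bounds on two analytical examples. Both have one file, consisting of one cached segment and served by one stream, with $\lambda=\omega=1$ and $d_s=0$.

*Exponential service.* Let $\alpha=1$ and $\eta=0$. Then $\rho=1/e$ and $\theta^P=1-1/e\approx0.632$. The true rate solves $(1-\theta)e^\theta=1/e$, which gives $\theta^*\approx0.841$.

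The stream is a GI/M/1 queue, so its sojourn time $Z$ is exponential. Hence the SDTP equals $\tilde a(\theta^*)e^{-\theta^*\sigma}$, which is about $3.3\times10^{-8}$ at $\sigma=20$. The bound of [1] is at least $e^{-20\theta^P}\approx3.2\times10^{-6}$ there. The upper bound of Theorem 1 is within a factor $1.59$ of the truth at every $\sigma$.

*Nearly constant service.* Let $\eta=1/2$ and $\alpha\ge2$, and put $y(h)=(M(h)-1)/e$. We have $\theta^P<6$, because either $\alpha\le6$ or $y(6)>(e^3-1)/e>6$.

At $h=\alpha/2$, we have $y(h)<2e^{h/2-1}<he^h$, so $\Psi(h)<h$ and $\theta^*>\alpha/2$. Thus $\theta^*/\theta^P>\alpha/12$, which is unbounded in $\alpha$.

## VII. Conclusion

For the multi-tier streaming model of [1], we determined the SDTP within a factor that depends only on the stream loads. The analysis keeps the actual miss process of the edge cache and the actual output of the origin. For shifted-exponential service times, we also found the exact decay rate, which the Poisson approximation strictly underestimates for every file with a positive window.

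Two questions remain open. One is whether an explicit formula achieves a load-independent factor when the windows are positive. The other is how to treat the early evictions forced by a hard edge-cache capacity.

## Appendix A: Proof of Lemma 1

Independence across files is inherited from the requests and routes. We now drop the index $f$.

The ages of the earlier requests form a Poisson process $\Pi$ of rate $\lambda$ on $(a,\infty)$. For the tagged file, this holds because the tagged request is a miss exactly when no request has age in $(0,\omega]$. In either case,
$$\Xi=\{t\in\Pi:\ \Pi\cap(t,t+\omega]=\emptyset\}.$$

The Mecke equation [18, Theorem 4.1] states that, for measurable $\phi\ge0$,
$$\mathbb E\sum_{t\in\Pi}\phi(t,\Pi)=\lambda\int_a^\infty\mathbb E\,\phi(t,\Pi\cup\{t\})\,dt.$$
An added point $t$ is a miss exactly when $\Pi\cap(t,t+\omega]=\emptyset$, which has probability $e^{-\lambda\omega}$. On this event, the added point makes every request in $[t-\omega,t)$ a hit and changes no other status. The other misses are therefore $\Xi\setminus[t-\omega,t+\omega]$. This set is a function of $\Pi$ outside $(t,t+\omega]$, so it is independent of the event. Attaching the independent marks gives (3).

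Next put $q(t)=\mathbb E\,\mathbf z^{\mathbf N_f(t)}$ and $y=m(\mathbb E\mathbf z^{\mathbf b}-1)$. We have the telescoping identity
$$\mathbf z^{\mathbf N_f(t)}=1+\sum_{u\in\Xi,\ u\le t}(\mathbf z^{\mathbf b(u)}-1)\,\mathbf z^{\mathbf N_f(u-)}.$$
The sum is absolutely integrable, because the marks are bounded and $\Xi\subseteq\Pi$. Hence (3) gives
$$q(t)=1+y\int_a^tq(u-\omega)\,du\quad\text{for } t\ge a,$$
with $q(t)=1$ for $t\le a$. Iterating this equation yields $q(t)=Q_\omega(t-a,y)$. Multiplying over the files proves (4). ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* At a FIFO stream, a segment starts service at the later of its own arrival and its predecessor's departure. Unrolling this rule expresses $D_g$ as a maximum over chains of consecutive services that end with segment $g$. The value of a chain is the arrival time of its first segment plus its total service time.

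For a cached segment, the chain stays in stream $e$. For any other segment, it runs through consecutive segments in $d$, passes to $\bar d$ at one of them, and continues there.

Consider the chains that start at the $n$th earlier segment of stream $s\in\{e,d\}$, where $n=0$ denotes the first tagged segment. By (5), $H^s_n$ is the maximum over $g$ and over these chains of the total service time minus $(g-1)\tau$. Chains that start at a later tagged segment are dominated by those with $n=0$.

Let $t^s_n$ be the age of the $n$th earlier segment, with $t^s_0=0$. Since $H^s_n$ is nondecreasing in $n$,
$$\max_g\,[D_g-(g-1)\tau]=\max_{s\in\{e,d\}}\ \sup_{n\ge0}\,(H^s_n-t^s_n)=\sup_{t\ge0}Z(t).$$
Equation (2) now gives the first claim.

The unit increments of each $\mathbf N_f$ are eventually stationary and finitely dependent, so $\mathbf N(t)/t\to\sum_fm_f\mathbb E\mathbf b_f$ almost surely. The strong law also gives $\max_{k\le n}\big|\sum_{l\le k}Y^s_l-k\mu_s\big|=o(n)$. Hence $H^e_n\le n\mu_e+o(n)$ and $H^d_n\le n\max(\mu_d,\mu_{\bar d})+o(n)$. All loads are below one, so $Z(t)\to-\infty$. ∎

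*Proof of Lemma 3.* Seen backwards from a typical request, the gaps between requests for file $i$ are i.i.d. exponential. The variable $A_i$ is the sum of the gaps before the first gap that exceeds $\omega_i$.

That long gap is distributed as $\omega_i$ plus an exponential variable. Together with the older gaps, it is independent of $A_i$. The other files are stationary and independent of file $i$. The past seen from the miss is therefore independent of $A_i$, and has the law described in Section III-D. The route is chosen independently, and under FIFO service later misses do not affect $Z$.

The request receives segment $g$ after $(D_g-A_i)^+$ seconds, where $D_g$ refers to the miss. Substituting in (2) gives $\Gamma^{(i)}_{tot}=(Z-d_s-A_i)^+$.

We have $A_i>a$ exactly when no miss of file $i$ occurred in the preceding $a$ seconds and the request itself is a hit. Apply the computation of Appendix A with unit marks and $z=0$. The probability of no miss in those $a$ seconds is $Q_{\omega_i}(a,-m_i)$. The probability that, in addition, the request is a miss is $e^{-\lambda_i\omega_i}Q_{\omega_i}(a-\omega_i,-m_i)$. Their difference is (6).

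Finally, summing over the number of short gaps gives
$$\mathbb Ee^{-hA_i}=e^{-\lambda_i\omega_i}\sum_{k\ge0}\Big[\frac{\lambda_i}{\lambda_i+h}\big(1-e^{-(\lambda_i+h)\omega_i}\big)\Big]^k,$$
which equals (7). ∎

## Appendix C: Proof of Theorem 1

Fix a route $c$ and a level $x\ge0$, and write $p=\Pr(Z>x)$. By Lemma 3, it suffices to prove
$$p\ \le\ B_{i,c}(x)\ \le\ \Big[\frac{\rho_e}{1-\rho_e}+\frac1{(1-\rho_d)(1-\rho_{\bar d})}\Big]\,p,$$
and then to average over $c$ and $x=\sigma+d_s+A_i$.

Every process $R$ considered below is right-continuous and has slope $-1$ between finitely many upward jumps in each bounded interval. We call $u>0$ a *downcrossing* of $y$ if $R(u-)=y$, and an *upcrossing* of $y$ if $R(u-)\le y<R(u)$.

### A. The upper bound

The number of downcrossings of $x$ by $Z(\cdot)$ is
$$\sum_{\mathbf n}\mathbf 1\big\{H_{\mathbf n}>x,\ \mathbf N((H_{\mathbf n}-x)-)=\mathbf n\big\}. \tag{10}$$
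The misses are independent of the service times, and almost surely no miss has a given fixed age. The mean of (10) is therefore $B_{i,c}(x)$.

The process $Z(\cdot)$ tends to $-\infty$ and has no downward jumps. Hence (10) is positive exactly when $Z>x$, which proves $p\le B_{i,c}(x)$.

### B. Revealing the misses with delays

Fix a horizon $T<\infty$. For a delay vector $\delta\in[0,\infty)^r$, we say that a miss of file $f$ with age $t$ is *revealed* at time $t+\delta_f$. Almost surely, no two misses are revealed together. Let $N^s_\delta(u)$ be the number of segments at stream $s$ that belong to misses revealed by time $u$. Define
$$I_\delta(u)=\mathbf 1\Big\{\sup_{t\ge0}\Big[H_{\sum_f\mathbf N_f(\min(t,\,u-\delta_f))}-t\Big]>x\Big\}.$$
In words, $I_\delta(u)=1$ if the revealed misses, placed at their true ages, already force $Z>x$. The sequences $H^s_n$ are held fixed in this definition. The indicator has two properties.

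- **(a)** It is nondecreasing in $u$ and at most $\mathbf 1\{Z>x\}$, because $H_{\mathbf n}$ is nondecreasing in $\mathbf n$.
- **(b)** Given the misses, it does not depend on $Y^s_n$ for $n>N^s_\delta(u)$, by (5).

For a used stream $s$, put $G^s_n=H^s_{n+1}-Y^s_{n+1}$. Thus
$$G^e_n=H^e_n,\qquad G^{\bar d}_n=H^{\bar d}_n,\qquad G^d_n=\max(H^d_n,H^{\bar d}_{n+1}).$$
In each case $H^s_n\le G^s_n\le H^s_{n+1}$, and $G^s_n$ does not depend on $Y^s_{n+1}$.

Let $\mathcal C_s$ be the family of all processes
$$R(u)=J_{N^s_\delta(u)+k}-u,\qquad J\in\{H^s,G^s\},\quad k\in\{0,1,\dots\},\quad\delta\in[0,\infty)^r.$$
A crossing of such a process at time $u$ is *counted* if $u\le T$ and $I_\delta(u-)=1$.

Let $D(R,y)$ and $U(R,y)$ be the expected numbers of counted downcrossings and upcrossings of $y$. Let $D^*_s$ and $U^*_s$ be their suprema over $R\in\mathcal C_s$ and $y\in\mathbb R$. Both suprema are finite, since the expected number of jumps in $(0,T]$ is at most $T\sum_fm_f$.

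If $u_1<u_2$ are counted downcrossings, then $[u_1,u_2)$ contains an upcrossing, which is counted by (a). Also by (a), nothing is counted unless $Z>x$. Therefore
$$D^*_s\le p+U^*_s. \tag{11}$$

### C. Upcrossings caused by the stream itself

Fix $R\in\mathcal C_s$ and $y$. Suppose that the index $N^s_\delta+k$ jumps from $n$ to $n+b$ at time $u$. This is an upcrossing exactly when $y+u\in[J_n,J_{n+b})$.

For either choice of $J$, that interval is the disjoint union of the intervals
$$[G^s_{n+l-1},\,H^s_{n+l}),\qquad l=1,\dots,b, \tag{12}$$
and of $b$ intervals of the form $[H^s_v,G^s_v)$. We call the upcrossing *direct* if $y+u$ lies in an interval of (12). The $l$th such interval has length $Y^s_{n+l}$.

We claim that the expected number of counted direct upcrossings is at most $\rho_sD^*_s$.

Consider the jumps due to file $f$. Condition on the service times and on the other files, and apply (3) with $t=u-\delta_f$. On the right side of (3), the misses of file $f$ with ages in $[t-\omega_f,t+\omega_f]$ are deleted. The misses then revealed before $u$ are exactly those that the undeleted process reveals before $u$ under the delays $\delta'$, where
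$$\delta'_f=\delta_f+\omega_f,\qquad\delta'_{f'}=\delta_{f'}\quad(f'\ne f).$$

Define
$$R_{f,l}(u)=G^s_{N^s_{\delta'}(u)+k+l-1}-u.$$
This process again belongs to $\mathcal C_s$, with delay vector $\delta'$. Extending the range of integration to $(0,T]$, we bound the contribution of file $f$ by
$$m_f\sum_{l\ge1}\Pr(b_{f,s}\ge l)\int_0^T\mathbb E\Big[I_{\delta'}(u-)\,\mathbf 1\big\{0\le y-R_{f,l}(u-)<Y^s_{N^s_{\delta'}(u-)+k+l}\big\}\Big]du. \tag{13}$$

Given the misses, the service time displayed in (13) is independent of the pair $(I_{\delta'}(u-),R_{f,l}(u-))$. This follows from (b) and the definition of $G^s$. We may therefore replace the indicator by $\phi(y-R_{f,l}(u-))$, where $\phi(v)=\mathbf 1\{v\ge0\}\Pr(Y^s_1>v)$.

On each linear piece of $R_{f,l}$, substitute $v=y-R_{f,l}(u-)$, so that $dv=du$. The integral in (13) becomes
$$\int_0^\infty\Pr(Y^s_1>v)\,D(R_{f,l},\,y-v)\,dv\ \le\ \mu_sD^*_s.$$
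Summing over $l$ and $f$ gives $\mu_sD^*_s\sum_fm_f\mathbb Eb_{f,s}=\rho_sD^*_s$, as claimed.

### D. Closing the inequalities

For $s\in\{e,\bar d\}$, the intervals $[H^s_v,G^s_v)$ are empty, so every upcrossing is direct. The claim and (11) give $U^*_s\le\rho_s(p+U^*_s)$. Since $U^*_s$ is finite,
$$U^*_s\le\frac{\rho_s}{1-\rho_s}\,p,\qquad s\in\{e,\bar d\}. \tag{14}$$

For $s=d$, the inequality $H^d_v\ge H^{\bar d}_v$ gives
$$[H^d_v,G^d_v)\subseteq[H^{\bar d}_v,H^{\bar d}_{v+1}).$$
In the decomposition of $[J_n,J_{n+b})$, the index $v$ runs over $n,\dots,n+b-1$ if $J=H^d$, and over $n+1,\dots,n+b$ if $J=G^d$.

Hence an upcrossing that is not direct is also an upcrossing of $y$ by $H^{\bar d}_{N^d_\delta(u)+k'}-u$, with $k'=k$ or $k'=k+1$, respectively. This process lies in $\mathcal C_{\bar d}$ and has the same delay vector. Thus
$$U^*_d\le U^*_{\bar d}+\rho_d(p+U^*_d).$$
Together with (14), this yields
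$$p+U^*_d\le\frac{p+U^*_{\bar d}}{1-\rho_d}\le\frac{p}{(1-\rho_d)(1-\rho_{\bar d})}. \tag{15}$$

Finally, take $\delta=0$. Just before a downcrossing of $x$ at time $u$, the process $Z(\cdot)$ lies above $x$. Hence $I_0(u-)=1$, and every downcrossing of $x$ in $(0,T]$ is counted.

An upcrossing by $Z(\cdot)$ is an upcrossing by at least one of the processes $H^e_{N^e(u)}-u$ and $H^d_{N^d(u)}-u$. The argument for (11) therefore bounds the expected number of downcrossings in $(0,T]$ by $p+U^*_e+U^*_d$. Substituting (14) and (15), and letting $T\to\infty$, gives the required bound on $B_{i,c}(x)$.

### E. The equality case

Suppose that all windows are zero and file $i$ is fully cached. Then $Z(t)-H^e_0$ is the net input process of an M/G/1 queue with load $\rho_e$, and it is independent of $H^e_0$. Its supremum is distributed as the stationary workload, which is positive with probability $\rho_e$.

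By the strong Markov property, each downcrossing of $x$ is followed by another with probability $\rho_e$. Hence $B_{i,c}(x)=p/(1-\rho_e)=\gamma_i\,p$. ∎

## Appendix D: Proof of Theorem 2

We first bound $Q(t)=Q_\omega(t,y)$ for $y\ge0$. Let $\psi=\psi_\omega(y)$, $\xi\in[0,\omega\psi]$ and $v=ye^{-\xi}$. We claim that
$$e^{\psi t}\le Q(t)\le Ce^{vt}\quad\text{for }t\ge0,\qquad\text{where } C=e^{\xi+e^{-\xi}-1}. \tag{16}$$

If $\omega y=0$, then $\xi=0$ and both bounds are equalities. Otherwise, we use $Q=1$ on $(-\infty,0]$ and $Q'(t)=yQ(t-\omega)$ for $t>0$, and argue by induction over intervals of length $\omega$.

The lower bound holds for $t\le0$. It propagates because $ye^{\psi(t-\omega)}=\psi e^{\psi t}$.

For the upper bound, $Q(t)=1+yt$ on $[0,\omega]$, and $\max_{t\ge0}(1+yt)e^{-vt}=C$. Since $v\ge\psi$, we have $ye^{-v\omega}\le\psi\le v$. Thus $yCe^{v(t-\omega)}\le vCe^{vt}$, and the upper bound propagates as well. This proves (16).

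Since $Q$ is nondecreasing in $t$, (4) and (16) give
$$\mathbb E\,z_s^{N^s(t)}\le\chi_s\,e^{(h-\Delta_s)t}. \tag{17}$$
Next, write $N^d(t)$ as a sum of marks and apply (3). Deleting misses cannot increase $z_d^{N^d(t)}$, since $z_d\ge1$. Therefore
$$\mathbb E\big[N^d(t)\,z_d^{N^d(t)}\big]\le Vt\;\mathbb E\,z_d^{N^d(t)}. \tag{18}$$

Bounding each maximum of exponentials by their sum gives
$$\mathbb Ee^{hH^e_n}\le C_ez_e^n,\qquad \mathbb Ee^{hH^d_0}\le C_d,\qquad \mathbb Ee^{hH^{\bar d}_n}\le C_dz_d^n,$$
where the last bound uses $H^{\bar d}_0\le H^d_0$. By (5),
$$\mathbb Ee^{hH^d_n}\le z_d\big(\mathbb Ee^{hH^d_{n-1}}+C_dz_d^n\big).$$
Induction on $n$ yields $\mathbb Ee^{hH^d_n}\le C_d(1+nz_d)z_d^n$.

Since $Z(t+u)\ge Z(t)-u$ for $t,u\ge0$, we have $e^{hZ}\le h\int_0^\infty e^{hZ(t)}dt$. Combining this with (17) and (18),
$$\mathbb Ee^{hZ}\le h\int_0^\infty\Big[\chi_eC_e\,e^{-\Delta_et}+\chi_dC_d(1+z_dVt)\,e^{-\Delta_dt}\Big]dt.$$
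The right side equals the bracket in (9). Markov's inequality for $e^{h(Z-A_i)}$, together with Lemma 3, completes the proof. ∎

## Appendix E: Proof of Theorem 3

*Existence of the roots.* Fix a route of file $i$ and a used stream $s$ on it. Put $S(t)=\sum_{n\le N^s(t)}Y^s_n$. By (4), and (16) with $\xi=\omega\psi$,
$$\lim_{t\to\infty}\frac1t\log\mathbb Ee^{hS(t)}=\Psi_s(h),\qquad0\le h<\alpha_s. \tag{19}$$
Hence $\Psi_s$ is convex. It is smooth, with $\Psi_s(0)=0$ and $\Psi_s'(0)=\rho_s<1$. It tends to infinity as $h\uparrow\alpha_s$, because file $i$ uses $s$.

There is therefore a unique positive root $\theta_s$. Moreover, $\Psi_s(h)<h$ on $(0,\theta_s)$, and $v:=\Psi'_s(\theta_s)>1$.

*Upper bound on the tail.* Let $0<h<\theta^*_i$, and take $\xi_{f,s}=\omega_f\psi_{\omega_f}(y_{f,s})$. Since $b_{f,d}=b_{f,\bar d}$, we obtain
$$\Delta_e=h-\Psi_e(h)>0,\qquad\Delta_d=h-\max(\Psi_d(h),\Psi_{\bar d}(h))>0$$
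for the used streams of every route. Thus (9) applies, and the decay rate is at least $\theta^*_i$.

*Lower bound on the tail.* Choose a route $c$ and a used stream $s$ with $\theta:=\theta_s=\theta^*_i$. Tilt the law of $S(t)$ by the density $e^{\theta S(t)}/\mathbb Ee^{\theta S(t)}$. By (19) in a neighborhood of $\theta$ and Chernoff's inequality, $S(t)/t\to v$ in probability under the tilted laws. Hence, for $0<\epsilon<v-1$,
$$\Pr\big(S(t)>(v-\epsilon)t\big)\ge(1-o(1))\,e^{-\theta(v+\epsilon)t}\,\mathbb Ee^{\theta S(t)}=e^{-\theta(v-1+\epsilon)t+o(t)}.$$

By (5) and $H^d_n\ge H^{\bar d}_n$, we have $Z\ge S(t)-t-L\tau$. A request is itself a miss with route $c$ with probability $w_{i,c}\,e^{-\lambda_i\omega_i}>0$. Taking $t=(\sigma+d_s+L\tau)/(v-1-\epsilon)$ gives
$$\limsup_{\sigma\to\infty}-\frac1\sigma\log\Pr\big(\Gamma^{(i)}_{tot}>\sigma\big)\le\theta\,\frac{v-1+\epsilon}{v-1-\epsilon}.$$
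Letting $\epsilon\downarrow0$ proves the limit.

*Comparison with the Poisson rate.* We have $\psi_\omega(y)\le y$, with strict inequality when $\omega,y>0$. Suppose that $\omega_i>0$. On every stream used by file $i$, the function $\Psi_s$ then lies strictly below its Poisson counterpart on $(0,\alpha_s)$. In particular, $\Psi_s(h)<h$ at the Poisson root, so $\theta_s$ is strictly larger than that root. Taking the minimum over the finitely many streams gives $\theta^*_i>\theta^P_i$. ∎
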